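# A COMPARISON THEOREM FOR RANDOMLY ROTATED SYMMETRIC DUAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

Convex-concave programs in which part of the kernel is turned by independent Haar rotations are compared with nondifferentiable programs of square-root type. A rotation of $\mathbb R^n$ is replaced by two square-root constraints depending on two random unit vectors. The law of the least-norm solution, weighted by the sine of the angle between the rotated variable and its multiplier, is at most $\sqrt{2\pi n}$ times the law of the new solution, with one weight and one factor for each rotation. No smoothness or strict convexity is needed. For Lipschitz kernels on balls, the optimal value is then approximated, with an explicit tail bound, by a deterministic problem in four scalar variables. Selfdual programs and orthogonally invariant matrices with arbitrary spectrum are included.

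## 1. Introduction

Square roots of quadratic forms came into mathematical programming as substitutes for random data; see Sinha [22]. Chandra and Husain [7] attached two such terms to the symmetric dual programs of Dantzig, Eisenberg and Cottle [9]. They studied duality, and selfduality in the sense of Mond and Cottle [17], for the programs belonging to the kernel

$$K(x,y)+(x^TBx)^{1/2}-(y^TCy)^{1/2}. \tag{1}$$

We ask which kinds of randomness these two terms can stand for.

One answer is well known. By Gordon's inequality [11] and the convex Gaussian min-max theorem of Stojnic [23] and Thrampoulidis, Oymak and Hassibi [25], a bilinear term with a Gaussian matrix may be traded for Euclidean norms and random linear terms when optimal values are compared. The recent extensions [1], [18], [26] also concern Gaussian data.

Less is known for matrices which are only orthogonally invariant. Cone problems can be treated by kinematic formulas [2], [8], and certain problems with a random matrix having orthonormal rows reduce to Gaussian ones [24]. For a general spectrum, Gerbelot, Abbara and Krzakala [10] and Li and Sur [14] describe convex estimators by means of message passing [15], [19]. Their results are asymptotic and use separability together with curvature or concentration hypotheses.

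Here we prove a comparison theorem, valid in each fixed dimension, for the kernel $K(x,y)+H(Ux,Vy)$, where $K,H$ are convex-concave and $U,V$ are Haar rotations. The comparison problem splits into two problems of the form (1), linked only by scalars. The rotated part may be nonlinear, and the theorem applies to every Borel property of the least-norm solution. It is one-sided and carries an angular weight which cannot be omitted. Two consequences, on regular problems and on optimal values, are free of this weight. We know of no earlier comparison problem for Haar rotations with general kernels.

The proof is a change of variables of the kind used for kinematic formulas [21] and in the Kac–Rice study of convex estimators [3]. The comparison cone was suggested by the orthogonality of the two error vectors in [15], [19].

## 2. Notations and statement of the problems

The Euclidean norm is written $|\cdot|$. A Haar rotation is uniformly distributed on the full orthogonal group. All rotated variables have dimension at least 2. For a unit vector $g$ put $B_g=I-gg^T$.

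Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be nonempty closed convex sets. Let $K$ be continuous and convex-concave on $X\times Y$, and let $H$ be finite and convex-concave on $\mathbb R^n\times\mathbb R^m$. Our random programs are as follows.

**Primal (P):** Minimize $\ \sup_{y\in Y}\{K(x,y)+H(Ux,Vy)\}\ $ subject to $x\in X$.

**Dual (D):** Maximize $\ \inf_{x\in X}\{K(x,y)+H(Ux,Vy)\}\ $ subject to $y\in Y$.

For an orthogonal $U$ and unit vectors $g,g'$ define

$$L(U)=\{(x,x'):x'=Ux\},$$

$$Q(g,g')=\{(x,x'):\ (x^TB_gx)^{1/2}\le g'^Tx',\ \ (x'^TB_{g'}x')^{1/2}\le g^Tx\}.$$

The cone $Q(g,g')$ is an orthogonal sum of two Lorentz cones, so it equals its dual cone.

Programs (P) and (D) belong to the kernel $K(x,y)+H(x',y')$ under the constraints $(x,x')\in L(U)$ and $(y,y')\in L(V)$. The **comparison programs (P\*) and (D\*)** are obtained by replacing these constraints with

$$(x,x')\in Q(g,g'),\qquad (y,y')\in Q(h,h'),$$

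where $g,g',h,h'$ are independent uniform unit vectors.

We work with the optimality conditions. For a closed convex cone $\mathcal C\subset\mathbb R^N$ with dual cone $\mathcal C^*$, put

$$\Gamma(\mathcal C)=\{(z,w):z\in\mathcal C,\ w\in\mathcal C^*,\ z^Tw=0\}.$$

Any two points of this set satisfy

$$(z-\tilde z)^T(w-\tilde w)\le0. \tag{2}$$

If $M\subset\mathbb R^N\times\mathbb R^N$ is maximal monotone, the points of $M\cap\Gamma(\mathcal C)$ are called the *solutions of $M$ on $\mathcal C$*.

For the programs above, take $z=(x,x',y,y')$ and $w=(u,u',v,v')$. Let $M$ consist of the points at which $u$ is a subgradient of $K(\cdot,y)$ on $X$, $v$ is a subgradient of $-K(x,\cdot)$ on $Y$, and $u',v'$ are related to $H$ in the same way. This set is maximal monotone [20, §37]. Since $H$ is finite, the sum rule shows that its solutions on $L(U)\times L(V)$ are exactly the saddle points of (P), (D), with their multipliers. Its solutions on $Q(g,g')\times Q(h,h')$ give saddle points of (P\*), (D\*).

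By Minty's theorem [16], the maximal monotone sets are the sets $\{z-w=G(z+w)\}$ with $G:\mathbb R^N\to\mathbb R^N$ nonexpansive. We call $G$ the *Minty map* of $M$. Let $R_{\mathcal C}=2\Pi_{\mathcal C}-I$, where $\Pi_{\mathcal C}$ is the projection on $\mathcal C$. This map is nonexpansive and positively homogeneous, and $\Gamma(\mathcal C)=\{z+w=R_{\mathcal C}(z-w)\}$.

Solutions therefore correspond to the fixed points $p=z+w$ of $R_{\mathcal C}G$. These form a closed convex set, and $|p|^2=|z|^2+|w|^2$. Hence, if a solution exists, there is a unique one of least norm. We denote it by $s(M,\mathcal C)$. Functions of $s(M,\mathcal C)$ are taken to be zero when there is no solution.

We call $M$ *regular* if it is the graph of a Lipschitz, strongly monotone map on $\mathbb R^N$. Equivalently, $G$ has Lipschitz constant less than 1. A regular $M$ has exactly one solution on each cone.

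In general we allow $r$ rotations and an unrotated block. Write $z=(x_1,x_1',\dots,x_r,x_r',x_0)$, with $x_i,x_i'\in\mathbb R^{n_i}$ and $x_0\in\mathbb R^q$, and write $w=(u_1,u_1',\dots,u_0)$ likewise. Put

$$L=\prod_{i=1}^rL(U_i)\times\mathbb R^q,\qquad Q=\prod_{i=1}^rQ(g_i,g_i')\times\mathbb R^q,$$

with independent Haar rotations and independent uniform unit vectors. For $\zeta=(z,w)$ define

$$\sigma(\zeta)=\prod_{i=1}^r\sin\angle(x_i,u_i),$$

a factor being zero if $x_i=0$ or $u_i=0$. The function $\sigma$ is lower semicontinuous. We say that $\zeta$ is *matched* if $\sigma(\zeta)>0$ and $|x_i|=|x_i'|$, $|u_i|=|u_i'|$ for all $i\geq1$. Every solution on $L$ with $\sigma>0$ is matched.

Finally, let $\kappa_n$ be the area of the unit sphere of $\mathbb R^n$, with $\kappa_1=2$, and put

$$\gamma_n=\frac{(n-1)\kappa_n}{\kappa_{n-1}}=2\sqrt\pi\,\frac{\Gamma((n+1)/2)}{\Gamma(n/2)}\le\sqrt{2\pi n}.$$

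The inequality follows from the logarithmic convexity of the gamma function.

## 3. Comparison of symmetric dual programs

We first describe the matched points of one block.

**LEMMA 1.** *If $(x,x',u,u')\in\Gamma(Q(g,g'))$ is matched, there are unit vectors $e\perp g$, $e'\perp g'$ and numbers $\alpha,\beta,\lambda,\mu\ge0$ such that*

$$\begin{aligned}x&=\alpha g+\beta e,& x'&=\alpha e'+\beta g',\\ u&=\lambda g-\mu e,& u'&=-\lambda e'+\mu g'.\end{aligned} \tag{3}$$

*Conversely, every point (3) belongs to $\Gamma(Q(g,g'))$.*

**Proof.** Put $\alpha=g^Tx$, $\beta=g'^Tx'$, $\lambda=g^Tu$ and $\mu=g'^Tu'$. From $|x|=|x'|$ we get
$$\alpha^2-|B_{g'}x'|^2=\beta^2-|B_gx|^2 .$$
If this number were positive, $(x,x')$ would be interior to the cone and $u$ would vanish. So it is zero. In the same way $|B_{g'}u'|=\lambda$ and $|B_gu|=\mu$. Complementarity reads
$$(\beta\mu+x^TB_gu)+(\alpha\lambda+x'^TB_{g'}u')=0,$$
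and the case of equality in the Schwarz inequality gives (3). The converse is checked by substitution. ∎

For a matrix $S$ on $\mathbb R^d\times\mathbb R^d$, let $\tau_{jk}$ be the sum of the principal minors which use $j$ indices of the first block and $k$ of the second. It is the coefficient of $t_1^jt_2^k$ in $\det(I+S\operatorname{diag}(t_1I,t_2I))$, so it does not depend on the bases of the two blocks. Empty determinants equal 1.

**LEMMA 2.** *If $W$ is a Haar orthogonal matrix of order $d$ and $Z=\binom IW$, then*
$$\mathbb E\det(Z^TSZ)=\sum_{k=0}^d\binom dk^{-1}\tau_{d-k,k}.$$

**Proof.** By the Cauchy–Binet formula,
$$\det(Z^TSZ)=\sum_{\mathcal I,\mathcal J}\det Z_{\mathcal I}\,\det S_{\mathcal I\mathcal J}\,\det Z_{\mathcal J},$$
where $\mathcal I,\mathcal J$ run over sets of $d$ rows. Let $D=\operatorname{diag}(D_1,D_2)$ be a diagonal matrix of signs. Then $D_2WD_1$ has the law of $W$, so $DZD_1$ has the law of $Z$. Changing one sign in $\mathcal I\setminus\mathcal J$ shows that the terms with $\mathcal I\ne\mathcal J$ have mean zero.

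If $\mathcal I$ has $k$ rows in the second block, then $\pm\det Z_{\mathcal I}$ is a minor of $W$ of order $k$. The squares of the $\binom dk$ minors on $k$ given rows have sum 1 and a common law. Each therefore has mean $\binom dk^{-1}$. ∎

The main calculation is made for smooth data with a random constant term.

**LEMMA 3.** *Let $F:\mathbb R^{2n}\to\mathbb R^{2n}$ be $C^1$, Lipschitz and strongly monotone. Let $\eta$ have a continuous positive density $\rho$ and be independent of $U,g,g'$. Let $\zeta$ and $\zeta^*$ be the solutions of the graph of $F+\eta$ on $L(U)$ and on $Q(g,g')$. Then, for every Borel $\psi\ge0$,*
$$\mathbb E[\psi(\zeta)\sigma(\zeta)]\le\gamma_n\,\mathbb E\,\psi(\zeta^*).$$

**Proof.** Put $d=n-2$. For each cone $\mathcal C$, the map $(z,w)\mapsto\eta=w-F(z)$ is a bijection from $\Gamma(\mathcal C)$ onto $\mathbb R^{2n}$. We use it to change variables in both expectations.

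*Common coordinates.* For $n\times2$ matrices $E,E'$ with orthonormal columns, and linearly independent $a,b\in\mathbb R^2$, consider the point

$$z=(Ea,E'a),\qquad w=(Eb,-E'b). \tag{4}$$

Let $\omega\in(0,\pi)$ be the angle between $a$ and $b$, and let $\Delta=|\det(a,b)|$. At this point $\sigma=\sin\omega$. Split $\mathbb R^{2n}$ orthogonally into
$$A_\pm=\{(Ec,\pm E'c):c\in\mathbb R^2\},\qquad A_0=E^\perp\times E'^\perp,$$
where $E^\perp$ is the orthogonal complement of the range of $E$. These spaces depend only on $(z,w)$. Write $J=F'(z)$ in the corresponding blocks, and put
$$S=J_{00}-J_{0+}J_{++}^{-1}J_{+0}.$$
The symmetric part of $J$ is positive definite, and so are those of $J_{++}$ and $S$. Consequently $\det J_{++}>0$, and all the numbers $\tau_{jk}$ of $S$ are positive.

Both parametrizations below have differentials of the form
$$\dot z=(E\dot a,E'\dot a)+P\chi,\qquad \dot w=(E\dot b,-E'\dot b)+P'\chi,$$
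where $\chi\in\mathbb R^{2d}$ and $P,P'$ map into $A_0$. Eliminating first the $A_-$ rows and then the $A_+$ rows, we find that the Jacobian of $(\dot a,\dot b,\chi)\mapsto\dot w-J\dot z$ is

$$4\det J_{++}\,|\det(SP-P')|. \tag{5}$$

With $dE,dE'$ the invariant probability measures, define
$$I_k=4\Delta^d\iint\psi(z,w)\,\rho(w-F(z))\,\det J_{++}\;\tau_{d-k,k}\;dE\,dE' .$$
The point (4) is unchanged when $(E,E',a,b)$ is replaced by $(EO^T,E'O^T,Oa,Ob)$, with $O$ orthogonal of order 2. Hence $I_k$ depends only on $|a|,|b|,\omega$. Put $d\nu=|a|\,|b|\,d|a|\,d|b|\,d\omega$.

*The rotation.* The set $\Gamma(L(U))$ is parametrized by $z=(x,Ux)$, $w=(u,-Uu)$. Polar coordinates give, for $f\geq0$,
$$\iint f(x,u)\,dx\,du=\kappa_n\kappa_{n-1}\iint f(Ea,Eb)\,\Delta^d\,dE\,d\nu,$$
where $(a,b)$ is any pair with the given lengths and angle. For fixed $E$, the matrix $E'=UE$ is uniform. Given $E'$ too, the restriction $W:E^\perp\to E'^\perp$ of $U$ is Haar.

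Here $P\chi=(\chi_1,W\chi_1)$ and $P'\chi=(\chi_2,-W\chi_2)$. With $Z=\binom IW$ and $Z'=\binom I{-W}$, we have $SP-P'=(SZ,-Z')$. Multiply on the left by $(Z,Z')^T$, whose determinant has modulus $2^d$. This gives $|\det(SP-P')|=\det(Z^TSZ)$. By (5) and Lemma 2,

$$\mathbb E[\psi(\zeta)\sigma(\zeta)]=\kappa_n\kappa_{n-1}\sum_{k=0}^d\binom dk^{-1}\int I_k\sin\omega\;d\nu. \tag{6}$$

*The cone.* For fixed $g,g'$, formula (3) with $\alpha,\beta,\lambda,\mu>0$ parametrizes part of $\Gamma(Q(g,g'))$ injectively. It is (4) with
$$E=(g,e),\quad E'=(e',g'),\quad a=(\alpha,\beta),\quad b=(\lambda,-\mu).$$
The uniform laws of $g,g'$ and the surface measures of $e,e'$ together give $\kappa_{n-1}^2\,dE\,dE'$.

Now $\chi=(\dot e,\dot e')$, $P=\operatorname{diag}(\beta I,\alpha I)$ and $P'=-\operatorname{diag}(\mu I,\lambda I)$. Also $\Delta=\alpha\mu+\beta\lambda$. Put $t=\alpha\mu/\Delta$. Keeping only the terms with $j+k=d$, we obtain

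$$\det(SP-P')=\sum_{j,k}\tau_{jk}\,\beta^j\mu^{d-j}\alpha^k\lambda^{d-k}\ \ge\ \Delta^d\sum_k\tau_{d-k,k}\,t^k(1-t)^{d-k}. \tag{7}$$

Write $a=|a|(\cos\theta,\sin\theta)$ and $b=|b|(\cos(\omega-\theta),-\sin(\omega-\theta))$. Then $da\,db=d\theta\,d\nu$, and $\theta$ runs from $\max(0,\omega-\pi/2)$ to $\min(\omega,\pi/2)$. Thus

$$\mathbb E\,\psi(\zeta^*)\ge\kappa_{n-1}^2\sum_k\int I_k\Big(\int t^k(1-t)^{d-k}\,d\theta\Big)d\nu. \tag{8}$$

On this interval $t=\cos\theta\,\sin(\omega-\theta)/\sin\omega$ decreases from 1 to 0, and
$$\Big|\frac{dt}{d\theta}\Big|=\frac{\cos(\omega-2\theta)}{\sin\omega}\le\frac1{\sin\omega}.$$
The inner integral in (8) is therefore at least
$$\sin\omega\int_0^1t^k(1-t)^{d-k}\,dt=\frac{\sin\omega}{n-1}\binom dk^{-1}.$$
Comparison with (6) completes the proof. ∎

**THEOREM 1 (Comparison).** *For every maximal monotone set $M$ and every Borel function $\psi\ge0$,*

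$$\mathbb E\big[(\psi\sigma)(s(M,L))\big]\le\gamma_{n_1}\cdots\gamma_{n_r}\;\mathbb E\big[\psi(s(M,Q))\big]. \tag{9}$$

*The expectation on the right may be restricted to the event that $s(M,Q)$ is matched.*

**Proof.** Inequalities of the form (9) are preserved when both solutions converge almost surely in the one-point compactification, the point at infinity standing for "no solution". For continuous $\psi$ of compact support this follows from Fatou's lemma on the left and bounded convergence on the right. Such functions suffice for an inequality between finite Borel measures.

(a) Let $r=1$, $q=0$, and let $M$ be regular, the graph of $F$. Mollification gives smooth maps $F_\varepsilon$, with the same Lipschitz and monotonicity constants, which converge uniformly to $F$. Apply Lemma 3 to $F_\varepsilon+\varepsilon\eta$ with $\eta$ standard Gaussian. By (2) and strong monotonicity, the solutions converge to those of $M$ on every cone. So (9) holds.

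(b) Let $M$ be regular, with any $r$ and $q$. Single out one rotated block $z_1$ and fix the cones of all the other blocks. For each $z_1$, the conditions in the other blocks determine the rest of $(z,w)\in M$ uniquely. For two such points, (2) gives
$$c_1|z-\tilde z|^2\le(z-\tilde z)^T(w-\tilde w)\le(z_1-\tilde z_1)^T(w_1-\tilde w_1)\le c_2|z_1-\tilde z_1|\,|z-\tilde z|,$$
where $c_1,c_2$ are the monotonicity and Lipschitz constants. Hence $(z,w)$ is a Lipschitz function of $z_1$, and $z_1\mapsto w_1$ is Lipschitz and strongly monotone. Part (a), applied conditionally, replaces this rotation by its cone; the other factors of $\sigma$ are included in $\psi$. Doing this for each block in turn proves (9).

(c) Let $M$ be arbitrary, with Minty map $G$. We use Browder's approximation [6]. For $0<t<1$, the set $M_t$ with Minty map $tG$ is regular. Its solution on $\mathcal C$ corresponds to the point $p_t=tR_{\mathcal C}G(p_t)$. Every finite cluster point of $p_t$ as $t\to1$ is a fixed point of $R_{\mathcal C}G$. If $p$ is any fixed point, monotonicity of $I-R_{\mathcal C}G$ gives $p_t^T(p_t-p)\le0$, so $|p_t|\le|p|$.

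Therefore $s(M_t,\mathcal C)$ tends to $s(M,\mathcal C)$ if the latter exists, and to infinity otherwise. This proves (9). It also proves measurability, since $p_t$ depends continuously on the rotations and unit vectors.

For the last assertion, multiply $\psi$ by the indicator of the matched points. The left side does not change. ∎

**COROLLARY 1 (Reduction to square-root programs).** *Let $U,V$ be independent Haar rotations. Let $(x,y)$ and $(x^*,y^*)$ be taken from the least-norm solutions of (P), (D) and of (P\*), (D\*). For every Borel set $\mathcal S$ and $\delta>0$,*
$$\mathbb P\{(x,y)\in\mathcal S,\ \sigma\ge\delta\}\le\frac{2\pi\sqrt{nm}}{\delta}\;\mathbb P\{(x^*,y^*)\in\mathcal S,\ \text{the solution is matched}\}.$$
*At a matched solution there are $\lambda,\mu,\lambda_1,\mu_1\ge0$ such that $(x^*,y^*)$ is a saddle point on $X\times Y$ of*

$$K(x,y)-\lambda g^Tx+\lambda_1h^Ty+\mu(x^TB_gx)^{1/2}-\mu_1(y^TB_hy)^{1/2}. \tag{10}$$

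*The primed variables form a saddle point of the same expression with $H,g',h'$ in place of $K,g,h$, and with each $\lambda$ and the corresponding $\mu$ interchanged.*

**Proof.** The inequality is a case of (9). By (3), $-u$ is a subgradient of $-\lambda g^Tx+\mu(x^TB_gx)^{1/2}$ at $x^*$. The other three variables are treated alike. ∎

The kernel (10) has the form (1), with $B=\mu^2B_g$ and $C=\mu_1^2B_h$. For smooth $K$ on the orthants it gives the programs of [7].

**REMARK 1.** The weight cannot be omitted. Take $F(x,x')=(x-2p,x')$ with $p\ne0$. The solution on $L(U)$ always has $x=p$ and $u=-p$. On $Q(g,g')$ we have $g^Tx\ge0$ and $g^Tu\ge0$, so these values occur with probability zero.

**REMARK 2.** For $r=1$ the best constant in (9) is asymptotic to $\sqrt{2\pi n}$. To see this, let $\psi$ in Lemma 3 be the indicator of the matched points near a point (4) with $\omega=\pi/2$. Points (3) with a vanishing scalar have probability zero. By Lemma 1, the only loss in (8) is therefore the one in (7).

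Fix $k$ and take $F$ linear. Let it be the identity on $A_\pm$ and diagonal on $A_0$, with $d-k$ entries of the first block and $k$ of the second equal to $R$, and the others equal to $1/R$. Shrink the neighbourhood and then let $R\to\infty$. Only $\tau_{d-k,k}$ matters in the limit, and $t=\cos^2\theta$. The ratio of the two expectations tends to
$$\gamma_n\,\frac{2\,\mathrm B(k+1,\,d-k+1)}{\mathrm B(k+\frac12,\,d-k+\frac12)},$$
where $\mathrm B$ is the beta function. For $k=\lfloor d/2\rfloor$ this is $\gamma_n(1-o(1))$. Any constant valid in (9) is valid in Lemma 3, by averaging over $\eta$.

For quantities which are stable under small changes of the data, a translation of $M$ removes the weight. Below, $c$ denotes a positive constant which may change from line to line.

**LEMMA 4.** *Let $\varepsilon>0$. Suppose that, for all rotations and all $\eta\in\mathbb R^N\times\mathbb R^N$, the translate $M+\eta$ has exactly one solution on $L$, and that its norm is at most $R$ when $|\eta|\le\varepsilon$. Let $\mathcal B$ be an event concerning the rotations. Let $\mathcal S$ be a Borel set containing $s(M+\eta,L)$ whenever $\mathcal B$ occurs and $|\eta|\le\varepsilon$. Then, with $c$ depending only on $r$,*
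$$\mathbb P(\mathcal B)\le c\,(R/\varepsilon)^r\sqrt{n_1\cdots n_r}\ \sup_{|\eta|\le\varepsilon}\mathbb P\{s(M+\eta,Q)\text{ is matched and lies in }\mathcal S\}.$$

**Proof.** Let $\eta$ have independent centred Gaussian coordinates, of variance $\varepsilon^2/(16rn_i)$ in the $i$th rotated block and zero in the unrotated block. Then $\mathbb E|\eta|^2=\varepsilon^2/4$, so $\mathbb P\{|\eta|>\varepsilon\}\le1/4$.

Fix the rotations. Write $\eta=\eta_1+\eta_2$, where $\eta_1$ is the orthogonal projection on the linear space $\Gamma(L)$. The two parts are independent, and uniqueness gives
$$s(M+\eta,L)=s(M+\eta_2,L)+\eta_1 .$$
Given $\eta_2$, the vectors $x_i,u_i$ are thus independent Gaussians with covariance $\varepsilon^2I/(32rn_i)$. In particular $x_i\ne0$ almost surely.

Given $x_i$ too, the component of $u_i$ orthogonal to it is Gaussian in dimension $n_i-1\ge n_i/2$. Bound its density by the maximum. This shows that its length is less than $c_0\varepsilon$ with probability at most $1/(4r)$, for some $c_0>0$ depending only on $r$.

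So, with probability at least $1/2$, we have both $|\eta|\le\varepsilon$ and $\sigma\ge(c_0\varepsilon/R)^r$. By Fubini's theorem some fixed $\eta$ with $|\eta|\le\varepsilon$ satisfies
$$\mathbb E\big[1_{\mathcal B}\,\sigma(s(M+\eta,L))\big]\ge\tfrac12(c_0\varepsilon/R)^r\,\mathbb P(\mathcal B).$$
Apply Theorem 1 to $M+\eta$ and $\psi=1_{\mathcal S}$. ∎

We shall use concentration on spheres [13] in the following form. Let $f$ be a function of $k$ independent uniform unit vectors of dimensions at least $n_0$, and let it be 1-Lipschitz in each. Then, with $c$ depending only on $k$,

$$\mathbb P\{|f-\mathbb Ef|>c\varepsilon\}\le c\,e^{-n_0\varepsilon^2}. \tag{11}$$

**THEOREM 2 (Regular problems).** *Let the Minty map $G$ of $M$ have Lipschitz constant $\ell<1$, and let $|G(0)|\le1$. Put $n_0=\min_{i\ge1} n_i$. For every 1-Lipschitz function $f$ and $0<\varepsilon\le1$,*
$$\mathbb P\big\{|f(s(M,L))-\mathbb Ef(s(M,Q))|>c\varepsilon\big\}\le c\,\varepsilon^{-r}\sqrt{n_1\cdots n_r}\;e^{-n_0\varepsilon^2},$$
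*where $c$ depends only on $r$ and $\ell$.*

**Proof.** Every solution of $M$ has norm at most $1/(1-\ell)$. Translating $M$ by $\eta$ changes $G$ uniformly by $O(|\eta|)$. By the contraction property, it moves the solution on any cone by at most $c_1|\eta|$.

Replacing one unit vector $g$ by $\tilde g$ replaces $Q$ by $OQ$, for an orthogonal $O$ with $\|O-I\|\le|g-\tilde g|$. Since $R_{OQ}=OR_QO^T$, the solution $s(M,Q)$ is Lipschitz in each unit vector, with a constant depending only on $\ell$. Put $\bar f=\mathbb Ef(s(M,Q))$. By (11), after increasing $c_1$,
$$\mathbb P\{|f(s(M,Q))-\bar f|>c_1\varepsilon\}\le c\,e^{-n_0\varepsilon^2}.$$
Apply Lemma 4 with $\mathcal B=\{|f(s(M,L))-\bar f|>3c_1\varepsilon\}$ and $\mathcal S=\{|f-\bar f|>2c_1\varepsilon\}$. ∎

For optimal values no curvature is needed. Let
$$\Omega=\{(\alpha,\beta):\alpha,\beta\ge0,\ \alpha^2+\beta^2\le1\}.$$
For $a=(\alpha,\beta)\in\Omega$ put $\bar a=(\beta,\alpha)$, and define the disc
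$$D_g(a)=\{x:\ g^Tx=\alpha,\ (x^TB_gx)^{1/2}\le\beta\}.$$
The *profile* of a kernel $K$ is the deterministic function
$$\phi_K(a,b)=\mathbb E\min_{x\in D_g(a)}\ \max_{y\in D_h(b)}K(x,y),\qquad a,b\in\Omega .$$

**THEOREM 3 (Optimal value).** *Let $K,H$ be finite and convex-concave on $\mathbb R^n\times\mathbb R^m$, and $\ell$-Lipschitz on $\{|x|\le2,\ |y|\le2\}$. Let $X,Y$ be the unit balls, let $U,V$ be independent Haar rotations, and let $\Theta$ be the common optimal value of (P) and (D). Put*
$$\bar\Theta=\min_{a\in\Omega}\ \max_{b\in\Omega}\ \{\phi_K(a,b)+\phi_H(\bar a,\bar b)\}.$$
*There is an absolute constant $c$ such that, for $0<\varepsilon\le1/4$,*
$$\mathbb P\{|\Theta-\bar\Theta|>c\,\ell\varepsilon\}\le c\,\varepsilon^{-6}\sqrt{nm}\;e^{-\min(n,m)\,\varepsilon^2}.$$

**Proof.** We may take $\ell=1$. Mollify $H$, and add a small multiple of $|x|^2-|y|^2$ to $K$. This can be done so that $\Theta$ and $\bar\Theta$ change by at most $\varepsilon$, and the Lipschitz constants are at most 2 on the balls of radius $7/4$. Thus we may suppose that $H$ is $C^1$ and $K$ is strictly convex-concave.

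The translate $M+\eta$ belongs to a problem of the same kind. Its arguments and balls are shifted by at most $|\eta|$, and a linear term of slope at most $|\eta|$ is added. On $L$ it has exactly one solution: a saddle point exists by compactness, it is unique by strictness, and the gradient of $H$ fixes the multipliers. For $|\eta|\le\varepsilon$ this solution has norm $O(1)$.

Put $\Psi(z)=K(x,y)+H(x',y')$, and let $|\eta|\le\varepsilon$. Let $\mathcal C$ be $L$ or $Q$. Suppose that $Z_1\times Z_2\subset\mathcal C$ is compact and convex, and that all four vectors have norm at most 1 on it. If a solution of $M+\eta$ on $\mathcal C$ has $z\in(1+\varepsilon)(Z_1\times Z_2)$, then

$$\Psi(z)=\min_{Z_1}\max_{Z_2}\Psi+O(\varepsilon). \tag{12}$$

Indeed, the points of $(1-\varepsilon)Z_i$ are admissible in the saddle inequalities of the shifted problem. Hence $z/(1+\varepsilon)$ satisfies those of $\Psi$ on $Z_1\times Z_2$ up to $O(\varepsilon)$.

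For $\mathcal C=L$ take $Z_1=\{(x,Ux):|x|\le1\}$, and $Z_2$ likewise. Then (12) gives $\Psi(z)=\Theta+O(\varepsilon)$.

For $\mathcal C=Q$ put $Z_1(a)=D_g(a)\times D_{g'}(\bar a)$ and
$$Z_1=\bigcup_{a\in\Omega}Z_1(a)=\{(x,x')\in Q(g,g'):(g^Tx)^2+(g'^Tx')^2\le1\}.$$
Define $Z_2(b)$ and $Z_2$ likewise. By Lemma 1, a matched solution has $(g^Tx)^2+(g'^Tx')^2=|x|^2\le(1+\varepsilon)^2$, and similarly for $y$. So it satisfies $\Psi(z)=\Theta^*+O(\varepsilon)$, where $\Theta^*$ is the saddle value on $Z_1\times Z_2$.

Let $\Phi(a,b)$ be the saddle value of $\Psi$ on $Z_1(a)\times Z_2(b)$. Then
$$\min_{Z_1}\max_{Z_2}\Psi\ \ge\ \min_a\max_b\Phi\ \ge\ \max_b\min_a\Phi\ \ge\ \max_{Z_2}\min_{Z_1}\Psi,$$
so $\Theta^*=\min_a\max_b\Phi$. The problem defining $\Phi$ separates, and therefore
$$\mathbb E\,\Phi(a,b)=\phi_K(a,b)+\phi_H(\bar a,\bar b).$$

The discs are Lipschitz functions of their parameters in the Hausdorff metric. Hence $\Phi$ is $O(1)$-Lipschitz in $a,b,g,g',h,h'$. Applying (11) on an $\varepsilon$-net of $\Omega\times\Omega$ gives
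$$\mathbb P\{|\Theta^*-\bar\Theta|>c_1\varepsilon\}\le c\,\varepsilon^{-4}e^{-\min(n,m)\varepsilon^2}.$$
Increase $c_1$ so that it also bounds the constant in (12). Lemma 4, with $r=2$, $\mathcal B=\{|\Theta-\bar\Theta|>3c_1\varepsilon\}$ and $\mathcal S=\{|\Psi-\bar\Theta|>2c_1\varepsilon\}$, gives the result. ∎

When $n$ and $m$ are comparable, the error is thus $O(\ell\sqrt{\log n/n})$ with high probability. Nonempty closed convex subsets $X,Y$ of the unit balls are covered by adding $2\ell\operatorname{dist}(x,X)-2\ell\operatorname{dist}(y,Y)$ to $K$. A saddle point on $X\times Y$ is then a saddle point of the new kernel on the balls.

## 4. Selfduality

Let $m=n$ and $X=Y$. Let $K$ and $H$ be skew symmetric, so that $K(x,y)=-K(y,x)$, and likewise for $H$. If $V=U$, the programs (P) and (D) coincide after a change of sign. So do (P\*) and (D\*) if $h=g$ and $h'=g'$. The two rotations are now dependent, so Corollary 1 does not apply. Also every saddle value is zero, and only the solutions are of interest.

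For $x\in X$, let $T_K(x)$ be the set of subgradients at $x$ of $K(\cdot,x)$ on $X$, as in Krauss [12]. Define $T_H$ likewise, and put
$$M_0=\{(x,x',u,u'):u\in T_K(x),\ u'\in T_H(x')\}.$$

**THEOREM 4 (Selfduality).** *Under these assumptions:*

*(i) the solutions of $M_0$ on $L(U)$ give exactly the diagonal saddle points of (P), (D), and its solutions on $Q(g,g')$ give diagonal saddle points of (P\*), (D\*);*

*(ii) inequality (9) holds for $M_0$ with the single factor $\gamma_n$;*

*(iii) if $H(x,y)=x^T\Lambda y$, with $\Lambda$ any skew symmetric matrix, then the first components $x,x^*$ of the two least-norm solutions satisfy, for every Borel set $\mathcal S$,*
$$\mathbb P\{x\in\mathcal S,\ \Lambda Ux\ne0\}\le\sqrt{2\pi n}\;\mathbb P\{x^*\in\mathcal S\}.$$

**Proof.** A diagonal point $(z,z)$ is a saddle point of a skew symmetric kernel $\Psi$ exactly when $z$ minimizes $\Psi(\cdot,z)$. With the sum rule this gives (i).

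If $u\in T_K(x)$ and $\tilde u\in T_K(\tilde x)$, then $K(\tilde x,x)\ge u^T(\tilde x-x)$ and $K(x,\tilde x)\ge\tilde u^T(x-\tilde x)$. Adding shows that $T_K$ is monotone.

Given $p$, Minty's theorem for the saddle operator of $K$ gives exactly one pair $(x,y)$ with the following property: $p-x$ is a subgradient of $K(\cdot,y)$ at $x$, and $p-y$ is a subgradient of $-K(x,\cdot)=K(\cdot,x)$ at $y$. The pair $(y,x)$ has the same property, so $x=y$. Thus $I+T_K$ is onto, and $T_K$ is maximal. The same holds for $T_H$, and Theorem 1 gives (ii).

In (iii) we have $u=-U^T\Lambda Ux$, which is orthogonal to $x$. So $\sigma=1$ whenever $\Lambda Ux\ne0$. ∎

For symmetric matrix games, Brandl [5] found the exact law of the support of the optimal strategy. Part (iii) is only an inequality, but it covers nonlinear kernels and the whole solution.

When the four scalars in (3) are positive, the comparison problem takes an explicit form. With $\xi=\mu/\beta$ and $\xi'=\lambda/\alpha$, formula (3) gives
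$$x=(T_K+\xi I)^{-1}\big(\alpha(\xi+\xi')g\big),\qquad x'=(T_H+\xi'I)^{-1}\big(\beta(\xi+\xi')g'\big),$$
$$g^Tx=\alpha,\qquad g'^Tx'=\beta,\qquad |x|^2=|x'|^2=\alpha^2+\beta^2 .$$
These are four equations in four scalars, analogous to the fixed point equations of [19]. If $T_H$ is linear, they include $g'^T(T_H+\xi'I)^{-1}g'=1/(\xi+\xi')$. This has the form of the subordination relation of free probability [4].

## 5. Special cases

**(i) Invariant coupling matrices.** Take $H(x,y)=y^T\Sigma x$. The random term is then $y^TAx$, with $A=V^T\Sigma U$. Any matrix whose law is invariant under left and right orthogonal multiplication has this law for some $\Sigma$ independent of $U,V$. Conditioning on $\Sigma$, we may apply Corollary 1 with no assumption on the singular values. In Theorem 3, the contribution of $H$ to $\ell$ is $O(\|\Sigma\|)$. Linear programs arise when $K$ is linear and $X,Y$ are orthants.

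**(ii) Norm terms.** Take $H(x,y)=\|A_1x\|_p-\|A_2y\|_{p'}$ with $p,p'\ge1$. Terms of this kind appear in [7, Section 6]. Corollary 1 compares the programs in which they are randomly rotated with the square-root programs (10).

**(iii) Two convex sets.** Let $X_1,X_2$ be nonempty compact convex subsets of the unit ball. Apply Theorem 3 with $m=n$, $K=\operatorname{dist}(x,X_1)$ and $H=\operatorname{dist}(x,X_2)$. With high probability,
$$\operatorname{dist}(UX_1,X_2)=\min_{a\in\Omega}\big\{\mathbb E\operatorname{dist}(X_1,D_g(a))+\mathbb E\operatorname{dist}(X_2,D_g(\bar a))\big\}+O\big(\sqrt{\log n/n}\big).$$
This is a counterpart, for bounded convex sets, of the approximate kinematic formula for cones in [2].

**(iv) Regression.** Let $r=1$, and let $\mathcal E$ be an open subset of the unit sphere. At a matched point (3), we have $\mu x+\beta u=(\alpha\mu+\beta\lambda)g$ and $\alpha\mu+\beta\lambda>0$. So $g$ lies in the cone generated by $x$ and $u$. Theorem 1 therefore gives, for the least-norm solution on $L$,

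$$\mathbb P\{\sigma\ge\delta,\ \text{all unit vectors of }\operatorname{cone}(x,u)\text{ lie in }\mathcal E\}\le\frac{\sqrt{2\pi n}}\delta\;\mathbb P\{g\in\mathcal E\}. \tag{13}$$

Let $A=\Sigma U$ and $b=A\theta_0+e_0$, where $\Sigma,\theta_0,e_0$ are arbitrary and fixed. Let $f_1$ be closed, proper and convex, and let $f_2$ be differentiable and convex. Suppose that $f_1(\theta)+f_2(b-A\theta)$ almost surely has a unique minimizer $\hat\theta$.

Take for $M$ the subdifferential of $f_1(\theta_0+x)+f_2(e_0-\Sigma x')$. Then
$$x=\hat\theta-\theta_0,\qquad u=A^T\nabla f_2(b-A\hat\theta).$$
By Gaussian tail bounds and the Dvoretzky–Kiefer–Wolfowitz inequality, the vector $\sqrt n\,g$ has the following two properties outside an open set of probability at most $n^{-2}$:

- all its entries are $O(\sqrt{\log n})$;
- their empirical distribution is within $O(\sqrt{\log n/n})$ of the standard normal law in Kolmogorov distance.

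By (13), with probability at least $1-\sqrt{2\pi}\,\delta^{-1}n^{-3/2}$, either $\sigma<\delta$ or some nonnegative combination of $\hat\theta-\theta_0$ and $u$ has both properties. This is a finite-sample statement of the debiasing type studied in [14], for any spectrum and without separability. Unlike [14], it does not estimate the coefficients from the data.

## 6. Certain extensions

Theorem 1 allows any number of rotations, so the following kernels need no further proof.

**(i) Several rotated terms.** Consider $K(x,y)+\sum_{i=1}^kH_i(U_ix,V_iy)$, with finite convex-concave $H_i$ and independent Haar rotations. Introduce $k$ copies of $x$ and of $y$, and include the equality of the copies in the constraint sets. Theorem 1 applies with $r=2k$. At a matched solution each $H_i$ contributes to (10) its own linear terms and its own two square roots.

**(ii) Products of matrices.** Consider
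$$K(x,y)+y^T\Sigma_rU_r\cdots\Sigma_1U_1\Sigma_0x,$$
with fixed matrices $\Sigma_i$ and independent Haar rotations $U_i$. Place $x,y$ in the unrotated block. Include the equations $x_1=\Sigma_0x$ and $x_{i+1}=\Sigma_ix_i'$ in the primal constraint set, and use the kernel $K(x,y)+y^T\Sigma_rx_r'$. The multipliers of a saddle point are found by back substitution, and Theorem 1 applies. Taking $\Sigma_0=B^{1/2}$ allows a general covariance $B$.

Convexity was used both for uniqueness in the change of variables and for the positivity of the $\tau_{jk}$. We therefore obtain no analogue of Gordon's inequality for nonconvex problems. Apart from the selfdual case, the method also does not cover one rotation acting on several different variables.
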